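# A Storage Threshold for Associative Learning of Multiplexer Tasks

Claude

*Autonomous unpublished manuscript*

*Abstract* — **The number of trials needed to learn a multiplexer with unknown address lines and unknown wiring is studied for arbitrary learning systems with $S$ bits of storage. The multiplexer has $r$ data lines among $n$ input lines, with $n$ at most polynomial in $r$. Patterns are uniformly random and are seen once, and the reinforcement is wrong with a fixed probability strictly between 0 and 1/2. A system that can store about $r$ whole trials learns in about $r$ trials. It is proved that if $S\le nr^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then every system needs $\min(r\sqrt n,r^2)\,r^{-o(1)}$ trials, even to predict with a constant advantage over guessing. For the classical multiplexer, which has no spare lines, the exponent of the learning time jumps from 1 to exactly 3/2 as the exponent of the storage drops below 2. When $n\ge r^2$, the learning time is $r^{2\pm o(1)}$ for all storage between $n\log^2n$ and $nr^{1-\varepsilon}$. No computational hardness assumption is used.**

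## I. Introduction

In an associative learning task, a system receives an input pattern, chooses an output, and is rewarded with a probability that depends on both. It has to discover the best output for each pattern. When the patterns and outputs are binary, this amounts to learning a Boolean function from noisy reinforcement.

Two resources limit such a system: the number of trials, and the storage carried from one trial to the next. A standard task on which to compare systems is the multiplexer, where $K$ address lines select one of $r=2^K$ data lines. Barto [1] used it to test networks of stochastic elements.

Mukhopadhyay and Thathachar [2] learned it with a team of pursuit automata. Their general model has one automaton per minterm, and they observed that $r^2$ automata suffice when the address lines are known. To make the storage manageable, they used some input lines to divide the task among groups that learn independently. They also noted the absence of any estimate of the speed of a team. This leads to a question about the task itself. How fast can *any* system with a given storage learn a multiplexer, if it is not told how to divide the task?

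Two lines of later work come closest. Raz [3] showed that learning parities needs quadratic storage or exponentially many examples. The approach was extended to sparse parities and thereby to decision trees [4], to classes with an extractor property [5], and recently to optimal storage bounds for noisy parities [6]. These results use the fact that a random target looks like noise to any fixed test. A multiplexer, in contrast, has correlation $1/r$ with each data line and can be learned in polynomial time with nearly linear storage.

For efficiently learnable problems, Dagan and Shamir [7] and Brown, Bun and Smith [8] proved that storage and examples can be traded gradually. In particular, [8] treats an agnostic version of the multiplexer in which the address is visible. There the product of storage and trials is $nr^2$, up to logarithmic factors. At storage $nr^{1-\varepsilon}$, a bound of this form demands only $r^{1+\varepsilon}$ trials.

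We show that the trade-off has a jump when the address lines are unknown. Assume uniform patterns, a fixed positive noise level, and $n$ at most polynomial in $r$. Then storage $nr^{1-\varepsilon}$ forces about $\min(r\sqrt n,r^2)$ trials, however small the fixed $\varepsilon$ is. Simple algorithms show that the size of the jump is exact both for $n=K+r$ and for $n\ge r^2$. In the second case, storage beyond about $n$ bits does not improve the exponent at all until a whole training set fits. The proof shows that, on this task, a system with limited storage gains no more from its trials than a few complete ones and the low-order correlations of the rest.

## II. Learning Model

Signals take the values $\pm1$. There are $n\ge K+r$ input lines, where $r=2^K$. A multiplexer is specified by distinct address lines $A=(A_1,\dots,A_K)$ and a one-to-one map $\pi$, the *wiring*, from $\{\pm1\}^K$ into the other lines. Its output is

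$$f(x)=x_{\pi(x_A)},\qquad x_A=(x_{A_1},\dots,x_{A_K}).\tag{1}$$

We identify $f$ with $(A,\pi)$. The case $n=K+r$ is called *classical*. Writing $\chi_D(a)=\prod_{b\in D}a_b$ for $D\subseteq\{1,\dots,K\}$, we have

$$f(x)=\frac1r\sum_D\chi_D(x_A)\sum_a\chi_D(a)\,x_{\pi(a)}.\tag{2}$$

At each trial an independent uniform pattern $x$ is presented. A correct output is rewarded with probability $d$ and a wrong one with probability $1-d$, where $1/2<d<1$ is fixed. The experiments of [2] use $d=0.9$.

Let $y$ be the output if it is rewarded, and its negative otherwise. Then $y=f(x)$ with probability $d$, whichever output was chosen, and the reward can be recovered from $y$ and the output. A trial may therefore be regarded as a pair $X=(x,y)$.

### A. Storage and Learning Time

A *learner with storage $S$* has at most $2^S$ states at each instant. Its state $M_t$ is an arbitrary function of $t$, $M_{t-1}$, $X_t$ and a random tape, which is not counted as storage. Its answer is a function of $M_T$ and the tape. Computation within a trial is unrestricted. Any team of automata or network of adaptive elements whose parameters occupy $S$ bits is such a learner.

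Let $T^*(S)$ be the least number of trials in which some learner with storage $S$ identifies every multiplexer function with probability at least $2/3$. Given the patterns and the tape, at most $2^T$ answers are possible, while there are at least $r!$ functions. Hence $T^*(S)=\Omega(r\log r)$ for every $S$.

## III. Algorithms for the Multiplexer Task

### A. Algorithms

Put $\sigma=2d-1$.

*Algorithm 1:* Store $O(r\log^2n)$ trials. For every set of $K$ lines, every pattern on that set, and every line $j$ outside it, estimate the mean of $yx_j$ given the pattern. Read the address lines and the wiring from the estimates that exceed $3\sigma/4$.

The other two algorithms first find the address lines and then use a *wiring step* with parameter $m$. This step takes the addresses $m$ at a time. For each batch it uses $O(r\log n)$ trials and $nm$ counters to find the non-address line that agrees best with $y$ at each address.

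*Algorithm 2:* Estimate $E[yx_j]$ for all $j$ from $O(r^2\log n)$ trials, and select a line $j$ with the largest estimate. Next estimate $E[yx_ix_j]$ for all $i\ne j$ in the same way, and take the $K$ lines whose estimates are largest in magnitude. Finish with the wiring step for $m=1$.

*Algorithm 3 (classical case):* Fix a set $J$ of $m+K$ lines. For every line $i$, average the vector $(yx_ix_j)_{j\in J\setminus\{i\}}$ over each of two independent batches of $B=O(r^2/\sqrt m)$ trials. Vote for $i$ if the inner product of the two averages exceeds $\sigma^2m/(2r^2)$. Take the majority of $O(\log n)$ repetitions, and finish with the wiring step. Inner-product statistics of this kind are standard in high-dimensional testing [9].

### B. Theorem 1

*For fixed $d$, the algorithms identify every multiplexer with probability at least $2/3$, using the following resources.*

1. *Algorithm 1 uses $S=O(nr\log^2n)$ and $T=O(r\log^2n)$.*
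2. *Algorithm 2 uses $S=O(n\log n)$ and $T=O(r^2\log n)$.*
3. *If $n=K+r$ and $4K\le m\le r$, Algorithm 3 uses $S=O(nm\log n)$ and $T=O(r^2m^{-1/2}\log n)$.*

### C. Proof

For Algorithm 1, the Chernoff–Hoeffding bound makes all of the at most $rn^{K+1}$ estimates accurate to within $\sigma/5$, with high probability. For the true set of lines, the conditional mean is $\sigma$ at the wired line and zero elsewhere.

A wrong set leaves $u\ge1$ address lines free and fixes at most $u$ data lines. The conditional mean is then at most $\sigma2^{-u}$ for a data line, at most $\sigma u2^{-u}$ for a free address line, and zero for a spare line. None of these exceeds $\sigma/2$.

In the wiring step, each address of a batch occurs $\Omega(\log n)$ times with high probability, which suffices to separate the means $\sigma$ and $0$. The step takes $O(r^2m^{-1}\log n)$ trials.

By (2), $E[yx_j]$ is $\sigma/r$ for a data line and zero otherwise. For $i\ne j$, $E[yx_ix_j]$ is $\pm\sigma/r$ if one line is an address line and the other a data line, and is zero otherwise. Hoeffding's inequality now proves part 2.

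For part 3, let $\mu_i$ be the mean of the vector belonging to line $i$. Then $\|\mu_i\|^2\ge\sigma^2m/r^2$ for an address line, and $\|\mu_i\|^2\le\sigma^2m/(4r^2)$ for a data line. The vector has the identity as its second-moment matrix. So the inner product has mean $\|\mu_i\|^2$ and variance at most

$$\frac{2\|\mu_i\|^2}{B}+\frac{|J|}{B^2}\le\frac{4m}{r^2B}+\frac{2m}{B^2}.$$

If the constant in $B$ is large, Chebyshev's inequality makes each vote correct with probability at least $3/4$. All the majorities are then correct with high probability. ∎

### D. Comment

Algorithms 2 and 3 run in polynomial time, whereas Algorithm 1 searches through about $n^K$ sets. If the address lines are known, the wiring step alone learns the task in $r^{1+\varepsilon+o(1)}$ trials with storage $nr^{1-\varepsilon}$, for $n$ polynomial in $r$. The jump proved next is therefore the price of finding the lines that divide the task.

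## IV. Limits on the Speed of Learning

### A. Theorem 2

*Fix $1/2<d<1$, $c>1$ and $\varepsilon>0$. Let $K+r\le n\le r^c$, and let the multiplexer be chosen uniformly at random. Consider any learner with*

$$S\le nr^{1-\varepsilon},\qquad T\le r^{-\varepsilon}\min(r\sqrt n,\ r^2).\tag{3}$$

*As $r\to\infty$, the following hold uniformly over such learners.*

1. *A line named by the learner is an address line with probability $o(1)$.*
2. *The learner predicts $f$ on a fresh uniform pattern with probability at most $1/2+o(1)$.*

### B. Proof

See the Appendix.

### C. Corollary

*Fix $1/2<d<1$, $c\ge2$ and $0<\varepsilon<1$. As $r\to\infty$, the learning time is as in Table I.*

TABLE I

| Task | Storage $S$ | Learning time $T^*(S)$ |
|---|---|---|
| $n=K+r$ | $S\ge n^2\log^3n$ | $n^{1+o(1)}$ |
| $n=K+r$ | $S=n^{2-\varepsilon}$ | between $n^{3/2-o(1)}$ and $n^{3/2+\varepsilon/2+o(1)}$ |
| $r^2\le n\le r^c$ | $S\ge nr\log^3n$ | $r^{1+o(1)}$ |
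| $r^2\le n\le r^c$ | $n\log^2n\le S\le nr^{1-\varepsilon}$ | $r^{2\pm o(1)}$ |

The upper bounds come from Theorem 1. The lower bounds come from the counting bound of Section II and from Theorem 2, applied with arbitrarily small positive values in place of $\varepsilon$.

### D. Comment

In the classical case the threshold lies at about $r^2$ bits, the order of the number of automata in the multiplexer model of [2]. The function itself can be written in $O(r\log r)$ bits. Fast learning thus needs almost the square of the storage occupied by the answer.

## V. Conclusion

Under uniform patterns and noisy reinforcement, a multiplexer with unknown address lines can be learned at the best possible speed only by a system with nearly enough storage for a whole training set. A shortfall by any fixed power of $r$ costs a factor of about $\sqrt r$ or more in the classical task, and a factor of about $r$ when $r^2\le n\le r^c$. This holds for every reinforcement scheme and every organization of a team.

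Three questions are not settled here. In the classical case, Theorem 1 gives about $n^{5/2}/\sqrt S$ trials below the threshold, and Theorem 2 matches this only as the exponent of $S$ approaches 2. The exact size of the jump for intermediate values of $n$ is not determined. Finally, the proof uses the noise in an essential way and does not cover $d=1$.

## Appendix

The proof of Theorem 2 has three stages. First we show that the state remembers only a few trials. Next we show that a few complete trials, together with the low-order part of all the others, reveal almost nothing about the address lines. Finally we remove the high-order part of each trial when it is forgotten, and show that this hardly changes the law of the state.

We may fix the random tape and assume $\varepsilon\le1/2$. The letter $C$ denotes constants depending only on $d,c,\varepsilon$, and $r$ is taken sufficiently large. Put

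$$\delta=\frac{\varepsilon}{10},\quad \theta=\sqrt{2d-1},\quad \nu=r^{\delta-1},\quad q=\lceil nr^{-\delta}\rceil,\quad R=\lceil r^{1-8\delta}\rceil,\quad k=\left\lceil\frac{63c}{\delta}\right\rceil.$$

Then

$$T\le r^{2-10\delta},\qquad T\le r^{1-10\delta}\sqrt n,\qquad S/q\le r^{1-9\delta},\qquad (T+1)^R\le2^q.\tag{4}$$

In particular, there are at most $2^q$ sets of at most $R$ instants.

Partition the lines into $K$ blocks, each of size at least $N=\lfloor n/K\rfloor$. Choose $A_b$ uniformly in block $b$, independently for each $b$, and then choose $\pi$ uniformly. The uniform law on multiplexers is a mixture of such laws, so it is enough to treat this one. We write $E_A$ and $E_\pi$ for the two averages, and $\|\cdot\|_p$ for the $L^p$ norm.

### A. Two Moment Bounds

The first lemma is a standard decoupling estimate; see [10].

*Lemma 1:* Let $\xi_1,\xi_2,\dots$ be finitely many independent random elements. For each $m$-element set $I$, let $Z_I$ be a function of $(\xi_i)_{i\in I}$ that has mean zero in each argument when the others are fixed. For $p\ge2$,

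$$\Big\|\sum_IZ_I\Big\|_p\le(6\sqrt p)^m\,\Big\|\Big(\sum_IZ_I^2\Big)^{1/2}\Big\|_p.$$

*Proof:* Color the indices independently and uniformly with $m$ colors. A given $I$ receives all colors with probability $m!/m^m\ge e^{-m}$. At the cost of a factor $e^m$, it therefore suffices to bound the sum over such sets for a fixed coloring.

Given the variables of the other colors, this is a sum of independent centered terms, one for each index of a given color. Multiplying independent centered terms by independent random signs changes the $L^p$ norm of their sum by a factor of at most 2. Do this for each color.

Given all the $\xi_i$, the result is a polynomial of degree $m$ in the signs. By the hypercontractive inequality [11], its $L^p$ norm is at most $p^{m/2}$ times its $L^2$ norm. Since $2e<6$, the lemma follows. ∎

*Lemma 2:* Attach independent random elements $\xi_j$ to the lines. For each $A$, let $F_A$ be a function of $\xi_{A_1},\dots,\xi_{A_K}$ with $|F_A|\le1$. Write $F_A=\sum_DF_A^D$, where

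$$F_A^D=\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}E[F_A\mid\xi_{A_b},\ b\in D'].\tag{5}$$

With probability at least $1-2^{-3q}$,

$$\Big|E_A\sum_{|D|>k}F_A^D\Big|\le n^{-20}.$$

*Proof:* Group the terms with $|D|=m$ according to the set $I=\{A_b:b\in D\}$. This gives functions $Z_I$ as in Lemma 1, with $|Z_I|\le2^m\Pr(I\subseteq A)$. Hence $\sum_IZ_I^2\le(4K/N)^m$.

For $p=3q$, the $L^p$ norm of their sum is at most $(432qK/N)^{m/2}\le r^{-\delta m/3}$. The total over $m>k$ is at most $r^{-\delta k/3}\le n^{-20}/2$. Apply Markov's inequality to the $p$th power. ∎

### B. The Low-Order Part of a Trial

Choose distinct $s_0,\dots,s_{k+1}\in[0,\delta/2]$. By Lagrange interpolation there are constants $\alpha_i$ such that $\omega_m=\sum_i\alpha_is_i^m$ equals 1 for $0\le m\le k+1$. For addresses $a,a'$ define

$$\kappa(a,a')=\frac1r\sum_i\alpha_i\prod_{b=1}^K(1+s_ia_ba'_b)=\frac1r\sum_D\omega_{|D|}\chi_D(a)\chi_D(a').\tag{6}$$

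Since $(1+\delta/2)^K\le r^{0.73\delta}$, the first expression gives

$$|\kappa|\le\nu,\qquad\sum_{a'}|\kappa(a,a')|\le C,\qquad\sum_{a'}\kappa(a,a')=1.\tag{7}$$

Let $f^\circ(x)=\sum_a\kappa(x_A,a)x_{\pi(a)}$, and let $U$ be the uniform law of $X=(x,y)$. We claim that for any function $\gamma(X)$ with $0\le\gamma\le\Gamma$,

$$E_A\max_\pi\big|E_U[\gamma\,y\,(f-f^\circ)]\big|\le Cn\big(n^{-20}E_U\gamma+2^{-3q}\Gamma\big).\tag{8}$$

By (2) and (6), the maximum is at most

$$\frac Cr\sum_{|D|>k}\sum_j\big|E_U[\gamma\,yx_j\chi_D(x_A)]\big|.$$

For each of these at most $rn$ terms, apply Lemma 2 to $F_A=\pm\chi_D(x_A)$, taking the sign of the corresponding expectation. The average of the term over $A$ is at most $E_U[\gamma\,|E_AF_A|]\le n^{-20}E_U\gamma+2^{-3q}\Gamma$. This proves (8), which is a form of the extractor property of sparse parities used in [5].

Put $n'=n-K$ and $\beta=\theta/n'$. Define four probability densities with respect to $U$:

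$$p_f=1+\theta yf(x),\qquad p_f^\circ=\prod_a\big(1+\theta\kappa(x_A,a)\,yx_{\pi(a)}\big),$$

$$p_f^+=p_f^\circ+\theta y(f-f^\circ),\qquad p_0=\prod_{j=1}^n(1+\beta yx_j).$$

With $s=\theta yf^\circ$, (7) gives $|s|\le C$ and $e^{s-C\nu}\le p_f^\circ\le e^s$. Since $p_f^+-p_f=p_f^\circ-1-s$, it follows that

$$p_f-C\nu\le p_f^+\le p_f\exp\big(Cf^\circ(x)^2\big).\tag{9}$$

All four densities therefore lie between $1/C$ and $C$. Orthogonality of the monomials in the data lines also gives $E_U(p_f^+-p_f)^2\le C\nu^2$.

The true trials can be generated as follows. Independently at each instant, a hidden flag makes the trial *informative* with probability $\theta$ and *blank* otherwise. An informative trial has density $p_f$, and a blank one is uniform. Call this law $P$.

Let $P^+$ and $P_0$ be the laws obtained by using $p_f^+$ and $p_0$ in place of $p_f$. The relative entropy of $P^+$ with respect to $P$ is at most $CT\nu^2=o(1)$, so their total variation distance is $o(1)$. Under $P_0$, whose expectation is written $E_0$, the flags and trials are independent of $f$.

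### C. Remembered Trials

Fix $i\le t$. Condition on $X_1,\dots,X_{i-1}$, on the flags at instants $i+1,\dots,t$, and on the informative trials at those instants. Let $Q_i(v\mid X)$ be the probability that $M_t=v$ when $X_i=X$. Only the blank trials after $i$ are averaged in this probability. Put

$$\bar Q_i(v)=E_UQ_i(v\mid X),\qquad B_i(v)=\{X:Q_i(v\mid X)>2^q\bar Q_i(v)\}.$$

Then $U(B_i(v))\le2^{-q}$. Say that trial $i$ is *remembered at time $t$* if $X_i\in B_i(M_t)$.

Measuring what a later state retains about a trial is an idea from [12]. The second half of the next proof follows the idea of the sampling lemma in [13].

*Lemma 3:* For every $t\le T$, fewer than $R$ trials are remembered at time $t$, except with $P_0$-probability $n^{-20}$.

*Proof:* First condition on all flags and informative trials, and fix $v$. The blank trials are independent and uniform, and $B_i(v)$ is determined by those before $i$. Put $h=\lceil2S/q\rceil+2$. The probability that at least $h$ blank trials fall in their sets $B_i(v)$ is at most $(T2^{-q})^h\le2^{-S-q}$. Summing over $v$ shows that fewer than $h$ blank trials are remembered, except with probability $2^{-q}$.

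Now condition instead on all the trials, but not on the flags. The flags remain independent, and each is blank with probability at least $1/C$, because $p_0\le C$. Expose them from $t$ down to 1. Whether trial $i$ is remembered is decided before its own flag is exposed.

Hence the probability of meeting $R$ remembered trials, fewer than $h$ of them blank, is at most $\Pr(\mathrm{Bin}(R,1/C)<h)$. This is $e^{-\Omega(R)}$, since $h=o(R)$ by (4). ∎

### D. Likelihood of a Short Record

Let $I_t$ be the set of informative instants up to $t$. For $\rho\subseteq I_t$ define

$$w_f(t,\rho)=\prod_{\tau\in\rho}\frac{p_f^+(X_\tau)}{p_0(X_\tau)}\prod_{\tau\in I_t\setminus\rho}\frac{p_f^\circ(X_\tau)}{p_0(X_\tau)},\qquad W_A(t,\rho)=E_\pi w_f(t,\rho).$$

*Lemma 4:* There is $\eta=O(r^{-\delta}\log n)$ with the following property. If $t\le T$ and $\rho\subseteq I_t$ is any function of the flags and trials, then

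$$P_0\big(|\rho|\le R,\ W_A(t,\rho)>1+\eta\big)\le n^{-15}.$$

*Proof:* Condition on the flags. Throughout, $\tau$ ranges over $I_t$, and only sets with $|\rho|\le R$ are considered.

*Step 1: Replacing $p_f^+$ by $p_f$.* Let $\widetilde W$ be defined like $W_A(t,\rho)$, with $p_f$ in place of $p_f^+$. Let $\mathcal B_f$ be the event that $\sum_{\tau\in\rho}f^\circ(x_\tau)^2>r^{-\delta}$ for some such set $\rho$. By (9) and the bounds on the densities,

$$W_A(t,\rho)\le e^{Cr^{-\delta}}\widetilde W+C^RE_\pi\big[w_f(t,\emptyset)1_{\mathcal B_f}\big].\tag{10}$$

Under $U$ and given $x_A$, the variable $f^\circ$ is a weighted sum of independent signs with variance at most $C\nu$. Hence $E_U[p_f^\circ\exp((f^\circ)^2/(C\nu))]\le C$ for a suitable $C$. The weight $w_f(t,\emptyset)$ gives the informative trials density $p_f^\circ$, so

$$E_0\big[w_f(t,\emptyset)1_{\mathcal B_f}\big]\le(T+1)^RC^R\exp(-r^{1-2\delta}/C).$$

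Since $R\log r=o(r^{1-2\delta})$, the last term of (10) is at most $1/n$, except with probability $n^{-20}$.

*Step 2: A permanent.* Add $n'-r$ dummy addresses, on which $\kappa$ is zero, and extend $\pi$ to a uniform bijection onto the non-address lines. Let $a_\tau$ be the address in trial $\tau$, and put

$$z_{\tau j}=\frac{y_\tau x_{\tau j}-\beta}{1-\beta^2},\qquad g_\tau(a)=\begin{cases}\theta\,1[a=a_\tau]-\beta,&\tau\in\rho,\\ \theta\,\kappa(a_\tau,a)-\beta,&\tau\notin\rho.\end{cases}$$

Then $\sum_ag_\tau(a)=0$. Given $A$, the labels $y_\tau$ and the addresses, the $z_{\tau j}$ with $j\notin A$ are independent, centered and bounded by 2.

For $u=\pm1$ we have

$$\frac{1+\mu u}{1+\beta u}=1+(\mu-\beta)\frac{u-\beta}{1-\beta^2}.$$

Therefore

$$\widetilde W=\Lambda\,\frac{\operatorname{per}H}{n'!},\qquad H_{aj}=\prod_\tau\big(1+g_\tau(a)z_{\tau j}\big),\qquad\Lambda=\prod_\tau\prod_{j\in A}(1+\beta y_\tau x_{\tau j})^{-1}.$$

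Brègman's theorem [14] states that a zero-one matrix with row sums $m_a$ has permanent at most $\prod_a\psi(m_a)$, where $\psi(m)=(m!)^{1/m}$ and $\psi(0)=0$. By Stirling's formula, $\psi(m)/\psi(n')\le m/n'+C(\log n)/n$ for $0<m<n'$. For $m=0$ and $m=n'$ the ratio equals $m/n'$.

Following [15], write $H_{aj}=\int_0^\infty1[H_{aj}>s]\,ds$ and use linearity of the permanent in each row. Applying $u\le e^{u-1}$ to each row factor gives

$$\frac{\operatorname{per}H}{n'!}\le\exp\Big(Y+\frac{C\log n}{n}\sum_a\big(\max_jH_{aj}-\min_jH_{aj}\big)\Big),\tag{11}$$

where $Y=\frac1{n'}\sum_{a,j}(H_{aj}-1)$.

We have $\beta\le\nu$ and $\nu\sqrt T\le r^{-4\delta}$. By Hoeffding's inequality, except with probability $n^{-20}$, the factor $\Lambda$ and all entries of the matrix for $\rho=\emptyset$ are $1+O(r^{-\delta})$.

Let $\ell_a$ be the number of $\tau\in\rho$ with $a_\tau=a$, and let $\ell=\max_a\ell_a$. Passing from $\emptyset$ to $\rho$ multiplies each entry of row $a$ by $\exp(O(R\nu+\ell_a))$. Put $L=\lceil10c/\delta\rceil$. If $\ell\le L$, all entries are bounded by a constant, and outside at most $R$ rows they are $1+O(r^{-\delta})$. The second term in the exponent of (11) is then $O(r^{-\delta}\log n)$.

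Write $Y=\sum_bY_b$, where $Y_b$ collects the lines $j$ of block $b$. Fix $b$, and let $F_{A,\rho}$ be the indicator of the event that $\ell>L$ or $|Y_b|>r^{-\delta}$. It remains to show that this event has probability at most $n^{-16}$ for the selected $\rho$.

*Step 3: Removing the selection of $\rho$.* Call $(x_{\tau j})_\tau$ the column of line $j$. For $D$ not containing $b$, let $\mathcal G_{A,D}$ consist of the labels, all columns in block $b$, and the columns $A_{b'}$ with $b'\in D$. Step 4 will show that for every fixed $A$ and $|D|\le k$,

$$E_0\max_\rho P_0(F_{A,\rho}=1\mid\mathcal G_{A,D})\le n^{-20},\tag{12}$$

where the maximum is over deterministic sets.

Assume (12). Condition on $A_b$, the labels and the columns in block $b$. The other columns are independent, and for fixed $\rho$ the indicator $F_{A,\rho}$ depends only on the address columns among them. Apply Lemma 2 for each of the at most $2^q$ sets $\rho$, and bound the terms with $|D|\le k$ by (5). Except with probability $2^{-2q}$, we obtain for all $\rho$ at once

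$$E_AF_{A,\rho}\le n^{-20}+(K+1)^k\sum_{|D|\le k}E_AP_0(F_{A,\rho}=1\mid\mathcal G_{A,D}).$$

Here $E_A$ averages over the other $K-1$ address lines. The selected $\rho$ does not depend on $A$, so (12) gives the required bound $n^{-16}$.

*Step 4: Proof of (12).* Write $\mathcal G=\mathcal G_{A,D}$. Given $\mathcal G$, the unrevealed address bits are independent with means $\pm\beta$. Let $P'$ be the conditional law in which they are unbiased instead. The likelihood ratio has second moment at most $(1+\beta^2)^{KT}\le2$. By the Cauchy–Schwarz inequality, it suffices to prove that

$$P'(F_{A,\rho}=1)\le2n^{-50}\quad\text{for all }\rho,$$

on an event in $\mathcal G$ of probability at least $1-n^{-21}$.

Under $P'$ the addresses are independent, and each is uniform on a set of at least $r/2^{k+1}$ values. Thus

$$P'(\ell\ge s)\le r(CR/r)^s\le r^{1-7\delta s}.\tag{13}$$

In particular, $P'(\ell>L)\le n^{-50}$, and every fixed exponential moment of $\ell$ is bounded.

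Let $\bar g_\tau(a)$ be the $P'$-mean of $g_\tau(a)$. At most $k+1$ address bits are revealed, and $\omega_m=1$ for $m\le k+1$. So (6) gives

$$\bar g_\tau(a)=\theta P'(a_\tau=a)-\beta,$$

*whether or not $\tau$ belongs to $\rho$*. We have $|\bar g_\tau(a)|\le C/r$, $\sum_a|\bar g_\tau(a)|\le2$ and $\sum_a\bar g_\tau(a)=0$.

The centered part $\tilde g_\tau=g_\tau-\bar g_\tau$ vanishes at dummy addresses, and it satisfies

$$\sum_a\tilde g_\tau(a)=0,\qquad\sum_a|\tilde g_\tau(a)|\le C,\qquad|\tilde g_\tau(a)|\le1[\tau\in\rho,\ a_\tau=a]+2\nu.\tag{14}$$

From here on, $j$ ranges over block $b$ with $A_b$ removed. Expanding the product that defines $H$ gives $n'Y_b=Z_\emptyset+\sum_{I\ne\emptyset}Z_I$, where

$$Z_\emptyset=\sum_{a,j}\Big(\prod_\tau(1+\bar g_\tau(a)z_{\tau j})-1\Big),\qquad Z_I=\sum_ac_I(a)\prod_{\tau\in I}\tilde g_\tau(a),$$

$$c_I(a)=\sum_j\prod_{\tau\in I}z_{\tau j}\prod_{\tau\notin I}\big(1+\bar g_\tau(a)z_{\tau j}\big).$$

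The quantities $Z_\emptyset$ and $c_I(a)$ are determined by $\mathcal G$ and do not depend on $\rho$. With probability at least $1-n^{-21}$, they satisfy

$$|Z_\emptyset|\le C\frac{T\sqrt n}{r}\log^2n,\qquad\Big|c_{\{\tau\}}(a)-\sum_jz_{\tau j}\Big|\le C\frac{\sqrt{nT}}{r}\log^2n,\tag{15}$$

$$|c_I(a)|\le C^{|I|}\sqrt n\,\log n\tag{16}$$

for all $\tau$, $a$ and $I\ne\emptyset$.

To prove (15), expand in the variables $z_{\tau j}$. The linear part of $Z_\emptyset$ vanishes because $\sum_a\bar g_\tau(a)=0$. The coefficients of degree $m\ge2$ have Euclidean norm at most $r\sqrt n\,(C\sqrt T/r)^m$. In the second expression, the coefficients of degree $m+1$, for $m\ge1$, have norm at most $\sqrt n\,(C\sqrt T/r)^m$. Apply Lemma 1 with $p=\log^2n$, sum the geometric series using (4), and use Markov's inequality.

To prove (16), let $|I|=m$ and $p=m\log^2n$. The terms of $c_I(a)$ are independent and centered. By $1+u\le e^u$ and Hoeffding's lemma, each has $L^p$ norm at most $2^m\exp(CpT/r^2)\le4^m$. Lemma 1 gives $\|c_I(a)\|_p\le6\cdot4^m\sqrt{pn}$. Hence (16) fails with probability at most $e^{-m\log^2n}$, which can be summed over the at most $nT^m$ choices and over $m$.

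Now fix $\mathcal G$ satisfying (15) and (16), fix $\rho$, and take the constant $p=\lceil25c/\delta\rceil$. Under $P'$, the $Z_I$ satisfy the hypothesis of Lemma 1 as functions of the addresses. By (14) and (15), $|Z_{\{\tau\}}|\le C\sqrt{nT}\,r^{-1}\log^2n$. Consequently

$$|Z_\emptyset|+\Big\|\sum_\tau Z_{\{\tau\}}\Big\|_p\le C\frac{T\sqrt n}{r}\log^2n\le Cnr^{-10\delta}\log^2n.\tag{17}$$

For the larger sets, let $a,a'$ be true addresses and put

$$V_{aa'}=\sum_\tau|\tilde g_\tau(a)\tilde g_\tau(a')|\le1[a=a']\,\ell_a+4\nu\ell+4T\nu^2.$$

By (16),

$$\sum_{|I|=m}Z_I^2\le C^mn\log^2n\sum_{a,a'}\frac{V_{aa'}^m}{m!}.$$

Moreover, $V_{aa'}\le2\ell+1$, and (4) gives

$$\sum_{a,a'}V_{aa'}^2\le C(1+\ell)^2\big(R+r^2\nu^2+r^2T^2\nu^4\big)\le C(1+\ell)^2nr^{-8\delta}.$$

Use $u^m/m!\le u^2e^u$ for $m\ge2$, with $u$ a large constant multiple of $V_{aa'}$. This yields

$$(6\sqrt p)^{2m}\sum_{|I|=m}Z_I^2\le4^{-m}\,Ce^{C\ell}\,n^2r^{-8\delta}\log^2n.$$

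Lemma 1, (13) and (17) now give $\|Y_b\|_p\le Cr^{-4\delta}\log^2n$. Therefore $P'(|Y_b|>r^{-\delta})\le r^{-2\delta p}\le n^{-50}$. This proves (12).

Summing the exceptional probabilities over the $K$ blocks, and using (10) and (11), completes the proof of the lemma. ∎

### E. Proof of Theorem 2

We maintain a set $\rho$ of informative instants, called the *record*, as a function of the flags and trials. It is initially empty. Each instant $t$ consists of the following stages.

1. *Arrival:* Add $t$ to $\rho$ if trial $t$ is informative.
2. *Deletions:* For $i=1,\dots,t$ in turn, remove $i$ from $\rho$ if it is present and is not remembered at time $t$.

There are at most $n^4$ stages in all. At each stage put

$$G=\{|\rho|\le R,\ W_A(t,\rho)\le1+\eta\}.$$

During instant $t$, the record contains only $t$ and trials remembered at time $t-1$. Lemmas 3 and 4 therefore give $P_0(G^c)\le2n^{-15}$.

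At each stage define a measure on pairs consisting of a multiplexer and a state by

$$\mu(\mathcal E)=E_0\big[w_f(t,\rho)\,1_G\,1[(f,M_t)\in\mathcal E]\big].$$

Its *deficit* is the total mass of the positive part of the $P^+$-law of $(f,M_t)$ minus $\mu$. The deficit is initially zero. We show that each stage increases it by at most $Cn^{-15}$. Primes denote values after the stage.

*Arrival.* For each $f$, apply the one-step transition of the state under $P^+$ to both measures. This cannot increase the deficit. It turns $\mu$ into the measure with the new weight $w_f(t,\rho')$ and the old indicator $1_G$. On $G$, the new weight has $\pi$-average at most $C$. Replacing $G$ by $G'$ thus removes mass at most $CP_0(G'^c)$.

*Deletion of $i$.* Let $\Delta$ be the event that $i$ is removed. Nothing changes outside $\Delta$. On $\Delta$, let $w_f^-$ be the weight without its $i$th factor, and put

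$$G^-=\{|\rho|\le R,\ E_\pi w_f^-\le C_1\}.$$

The omitted factor is bounded below, so $G\cap\Delta\subseteq G^-$ for a suitable constant $C_1$. On $\Delta$ we pass from $\mu$ to $\mu'$ in three moves:

1. replace $G$ by $G^-$;
2. replace $p_f^+(X_i)$ by $p_f^\circ(X_i)$;
3. replace $G^-$ by $G'$.

The first move only increases the measure. The third removes mass at most $CP_0(G'^c)$, since on $G^-$ the new weight has $\pi$-average at most $C$.

For the second move, condition on the flags up to $t$, on $X_1,\dots,X_{i-1}$, and on the informative trials at instants $i+1,\dots,t$. We may assume that trial $i$ is informative, so that it has density $p_0$. For each possible value $\rho_0$ of the record with $i\in\rho_0$ and $|\rho_0|\le R$, both $w_f^-$ and $G^-$ are now determined by $f$ and $\rho_0$. In particular, they do not depend on $X_i$.

Under this conditioning, put

$$\gamma_{v,\rho_0}(X)=P_0(M_t=v,\ \rho=\rho_0,\ \Delta\mid X_i=X).$$

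This function does not depend on $f$. It vanishes on $B_i(v)$, because a remembered trial is not removed. Therefore

$$\gamma_{v,\rho_0}\le2^q\bar Q_i(v),\qquad\sum_{v,\rho_0}\gamma_{v,\rho_0}\le1,\qquad\sum_v\bar Q_i(v)=1.$$

Recall that $p_f^+-p_f^\circ=\theta y(f-f^\circ)$. The total absolute change of the measure is at most the average, over the conditioning, of

$$\sum_{v,\rho_0}E_AE_\pi\Big[w_f^-\,1_{G^-}\,\big|E_U[\gamma_{v,\rho_0}\,y(f-f^\circ)]\big|\Big]\le C_1\sum_{v,\rho_0}E_A\max_\pi\big|E_U[\gamma_{v,\rho_0}\,y(f-f^\circ)]\big|.$$

There are at most $2^q$ values of $\rho_0$. By (8), the last sum is at most $Cn(n^{-20}+2^{-q})$. This establishes the bound on the increase of the deficit.

After the last stage the deficit is at most $Cn^{-11}$. If $\mathcal E$ is an event concerning only $A$ and $M_T$, averaging over $\pi$ gives $\mu(\mathcal E)\le(1+\eta)P_0(\mathcal E)$. Since $P$ and $P^+$ are at distance $o(1)$,

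$$P(\mathcal E)\le P_0(\mathcal E)+o(1).\tag{18}$$

Under $P_0$ the final state is independent of $A$, so a line named by the learner is an address line with probability at most $1/N$. This proves part 1.

For part 2, append one trial at which the learner keeps a single bit, recording whether its prediction equals $y$. The extended learner satisfies (3) with $\varepsilon/2$ in place of $\varepsilon$, so (18) applies to it. We have $E_U(p_0-1)^2=(1+\beta^2)^n-1=o(1)$. Hence agreement has probability $1/2+o(1)$ under $P_0$.

If the prediction equals $f(x)$ with probability $1/2+\zeta$ under $P$, then agreement has probability $1/2+(2d-1)\zeta$. By (18), $\zeta\le o(1)$. This proves Theorem 2. ∎

## References

[1] A. G. Barto, "Learning by statistical cooperation of self-interested neuron-like computing elements," *Human Neurobiol.*, vol. 4, pp. 229–256, 1985.

[2] S. Mukhopadhyay and M. A. L. Thathachar, "Associative learning of Boolean functions," *IEEE Trans. Syst. Man Cybern.*, vol. 19, pp. 1008–1015, 1989.

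[3] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. FOCS*, 2016.

[4] G. Kol, R. Raz, and A. Tal, "Time-space hardness of learning sparse parities," in *Proc. STOC*, 2017.

[5] S. Garg, R. Raz, and A. Tal, "Extractor-based time-space lower bounds for learning," in *Proc. STOC*, 2018.

[6] "An optimal memory lower bound for learning parity with noise," preprint, arXiv:2612.49123.

[7] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *Proc. COLT*, 2018.

[8] G. Brown, M. Bun, and A. Smith, "Strong memory lower bounds for learning natural models," in *Proc. COLT*, 2022.

[9] S. X. Chen and Y.-L. Qin, "A two-sample test for high-dimensional data with applications to gene-set testing," *Ann. Statist.*, vol. 38, pp. 808–835, 2010.

[10] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence.* New York: Springer, 1999.

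[11] R. O'Donnell, *Analysis of Boolean Functions.* Cambridge Univ. Press, 2014, ch. 9.

[12] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. FOCS*, 2020.

[13] D. R. Karger, P. N. Klein, and R. E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. ACM*, vol. 42, pp. 321–328, 1995.

[14] L. M. Brègman, "Some properties of nonnegative matrices and their permanents," *Soviet Math. Dokl.*, vol. 14, pp. 945–949, 1973.

[15] G. W. Soules, "New permanental upper bounds for nonnegative matrices," *Linear Multilinear Algebra*, vol. 51, pp. 319–337, 2003.
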